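# On the exactness of semidefinite performance estimation for the boosted difference-of-convex algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Worst-case bounds for the difference-of-convex algorithm (DCA) and its boosted variant are computed by semidefinite programming (SDP). In these programs, the assumption that the objective $f_1-f_2$ is bounded below is replaced by one descent inequality per iterate. We show that this replacement loses information, and we determine the exact conditions for smooth $f_1$ and $f_2$. If $f_\ell$ has curvature between $\mu_\ell$ and $L_\ell$, the exact conditions form an SDP of polynomial size, unless $\mu_2<\mu_1<L_2<L_1$. In that case they are coNP-complete to check, and no SDP of any size describes them, even along eleven iterations of boosted DCA. The same obstruction to exact interpolation arises for the sum of a smooth function and a convex function.

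## 1 Introduction

We study the minimization over $\mathbb R^n$ of a difference-of-convex (DC) function $f=f_1-f_2$ with a given lower bound. After adding a constant to $f_1$, we take this bound to be $0$.

Write $\mathcal F_{\mu,L}$ for the class of functions $F$ such that $F-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-F$ are both convex. Throughout, we fix finite parameters $\mu_1<L_1$ and $\mu_2<L_2$. We assume $L_1>\mu_2$, since otherwise $f$ is concave. A pair $(f_1,f_2)$ is *admissible* if
$$f_1\in\mathcal F_{\mu_1,L_1},\qquad f_2\in\mathcal F_{\mu_2,L_2},\qquad f_1-f_2\ge0\ \text{ on }\mathbb R^n .$$
We allow $\mu_1$ and $\mu_2$ to be negative, except in statements about the following method [3, 9].

**Algorithm 1 (Boosted DCA).** Given $x^1$ and $\alpha\ge0$, compute $y^k$ and $x^{k+1}$ for $k=1,\dots,N$ from
$$\nabla f_1(y^k)=\nabla f_2(x^k),\qquad x^{k+1}=y^k+\alpha(y^k-x^k).\tag{1}$$

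The first equation says that $y^k$ minimizes $f_1-\langle\nabla f_2(x^k),\cdot\rangle$. The choice $\alpha=0$ gives DCA.

Abbaszadehpeivasti, de Klerk and Taylor [1] analyse Algorithm 1 by performance estimation [8, 17], extending the analysis of DCA in [2]. The unknown functions are replaced by an *$m$-point data set*, which consists of points $x^i$, vectors $g_1^i,g_2^i$ and numbers $f_1^i,f_2^i$ for $i=1,\dots,m$.

We call a data set *consistent* if there are $f_\ell\in\mathcal F_{\mu_\ell,L_\ell}$ with $f_\ell(x^i)=f_\ell^i$ and $\nabla f_\ell(x^i)=g^i_\ell$. We call it *realizable* if the pair $(f_1,f_2)$ can be chosen admissible. The programs in [1, 2] impose consistency, together with
$$f_1^i-f_2^i-\frac{\|g_1^i-g_2^i\|^2}{2(L_1-\mu_2)}\ge0\qquad\text{for all }i.\tag{2}$$

For a single $L$-smooth function, the analogue of (2) captures the lower bound exactly. This is due to Drori and Shamir [7]; see [13] for the hypoconvex case. For DC functions, (2) was introduced in [2] as a relaxation. We ask what the exact conditions are, and whether an SDP can express them.

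### Contributions of this paper

To a data set we associate the Gram matrix of its vectors and the list of its function values. Let $\mathcal K_m$ be the set of these pairs over all realizable $m$-point data sets, in all dimensions. Let $\mathcal T_N\subseteq\mathcal K_{2N+1}$ be the subset obtained by sampling at the points $x^1,\dots,x^{N+1},y^1,\dots,y^N$ of a run of Algorithm 1. Exact performance estimation is optimization over $\mathcal T_N$.

A set can be described by an SDP, with any finite number of auxiliary variables, precisely when it is a *spectrahedral shadow*. This means a linear image of the solution set of a linear matrix inequality.

We say that the curvatures *interlace* if
$$\mu_2<\mu_1<L_2<L_1.\tag{3}$$
We also put
$$q_{ij}=f_1^i-f_2^j-\langle g_2^j,x^i-x^j\rangle-\frac{\mu_2}{2}\|x^i-x^j\|^2-\frac{\|g_1^i-g_2^j-\mu_2(x^i-x^j)\|^2}{2(L_1-\mu_2)},\tag{4}$$
so that (2) reads $q_{ii}\ge0$. In complexity statements, the four parameters are fixed rationals, and the input is a rational data set of arbitrary size and dimension.

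**Theorem 1.**

1. *If (3) fails, then $\mathcal K_m$ is a spectrahedral shadow, described by one positive semidefinite matrix of order at most $4m+1$ and $O(m^2)$ linear inequalities. Realizability can be decided in polynomial time.*
2. *If $\mu_1\le\mu_2$ and $L_1\le L_2$, a consistent data set is realizable if and only if $q_{ij}\ge0$ for all $i,j$. For all other parameters and every $m\ge2$, some $m$-point data set is not realizable, but becomes realizable when any one point is deleted.*
3. *If (3) holds, then $\mathcal K_m$ is not a spectrahedral shadow for any $m\ge6$, and deciding realizability is coNP-complete.*

The iterates of an algorithm are special points, so one might expect $\mathcal T_N$ to be simpler than $\mathcal K_m$. The next result shows that the same dichotomy holds.

**Theorem 2.** *Let $\mu_1,\mu_2,\alpha\ge0$. If (3) fails, then $\mathcal T_N$ is a spectrahedral shadow with a description of size polynomial in $N$. If (3) holds and $(\alpha,\mu_2)\ne(0,0)$, then $\mathcal T_N$ is not a spectrahedral shadow for any $N\ge11$.*

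The main theorem of [1] concerns the case $\mu_1=\mu_2$, $L_1=L_2$. There the SDP becomes exact once the constraints $q_{ij}\ge0$ with $i\ne j$ are added. These constraints are not redundant, even for one iteration.

**Example 1.** Let $\mu_1=\mu_2=1$, $L_1=L_2=5$ and $\alpha=1$. With $t_+=\max\{t,0\}$, define
$$f_1(x)=\tfrac58+\tfrac12(x-1)^2+2(1-x)_+^2+2\left(x-\tfrac54\right)_+^2,\qquad f_2(x)=\tfrac12x^2+2\left(x-\tfrac74\right)_+^2 .$$
Both functions lie in $\mathcal F_{1,5}$. One iteration from $x^1=0$ gives the following data.

| point | $f_1$ | $g_1$ | $f_2$ | $g_2$ |
|---|---|---|---|---|
| $x^1=0$ | $25/8$ | $-5$ | $0$ | $0$ |
| $y^1=1$ | $5/8$ | $0$ | $1/2$ | $1$ |
| $x^2=2$ | $9/4$ | $4$ | $17/8$ | $3$ |

All three constraints (2) hold with equality, so the data are feasible for the SDP of [1] with initial gap $25/8$. However, every pair of functions in $\mathcal F_{1,5}$ with these data satisfies
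$$f_1(\tfrac32)\le\tfrac94-2+\tfrac58=\tfrac78,\qquad f_2(\tfrac32)\ge\tfrac12+\tfrac12+\tfrac18=\tfrac98 .$$
Hence no admissible pair produces this run.

### Outline of this paper

Section 2 reduces realizability to the nonnegativity of a quadratic function on a product of two simplices. Section 3 proves the first two parts of Theorem 1, and Section 4 proves the third. In Section 5 we embed arbitrary realizable data in a run of boosted DCA and deduce Theorem 2. Section 6 treats composite problems and finite sums, and shows that relaxation (2) can overestimate a worst-case value by an unbounded factor. Section 7 discusses related work and open questions.

## 2 Performance estimation with a global lower bound

Put $a=L_1-\mu_2$ and $\lambda_\ell=L_\ell-\mu_\ell$. We describe a pair $(f_1,f_2)$ through
$$\varphi_1=\tfrac{L_1}2\|\cdot\|^2-f_1,\qquad\varphi_2=f_2-\tfrac{\mu_2}2\|\cdot\|^2 .$$
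The pair is admissible exactly when
$$\varphi_\ell\in\mathcal F_{0,\lambda_\ell}\quad(\ell=1,2)\qquad\text{and}\qquad f=\tfrac a2\|\cdot\|^2-\varphi_1-\varphi_2\ge0.\tag{5}$$

Samples of $f_\ell$ correspond to samples $(x_\ell^i,u_\ell^i,\varphi_\ell^i)$ of $\varphi_\ell$, where $u_\ell^i$ stands for the gradient. This change of variables acts linearly and invertibly on Gram matrices and values. In the proofs we allow the two functions to be sampled at different finite nonempty sets of points, which is why $x_\ell^i$ carries the index $\ell$.

Consider one family of samples, and drop $\ell$ for the moment. By [17, Theorem 4], the family has an interpolant in $\mathcal F_{0,\lambda}$ if and only if
$$\varphi^i-\varphi^k-\langle u^k,x^i-x^k\rangle-\frac{\|u^i-u^k\|^2}{2\lambda}\ge0\qquad\text{for all }i,k.\tag{6}$$
Define
$$c^i=\langle u^i,x^i\rangle-\varphi^i-\frac{\|u^i\|^2}{2\lambda}.\tag{7}$$
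For a probability vector $\pi$, write $u(\pi)=\sum_i\pi_iu^i$ and $c(\pi)=\sum_i\pi_ic^i$, and similarly for other families. The vertices of the simplex are denoted by $\delta_i$.

The next lemma is a form of the standard extension by conjugacy; compare [6, 17]. We include a proof because minimality is essential here.

**Lemma 1.** *If (6) holds, then*
$$\check\varphi(x)=\max_\pi\Big\{\langle u(\pi),x\rangle-\frac{\|u(\pi)\|^2}{2\lambda}-c(\pi)\Big\}$$
*is the pointwise smallest interpolant in $\mathcal F_{0,\lambda}$.*

*Proof.* The function $\check\varphi$ is a maximum of affine functions, so it is convex. The function
$$\frac\lambda2\|x\|^2-\check\varphi(x)=\min_\pi\Big\{\frac{\|\lambda x-u(\pi)\|^2}{2\lambda}+c(\pi)\Big\}$$
is a partial minimum of a jointly convex function, so it is also convex. Thus $\check\varphi\in\mathcal F_{0,\lambda}$, and in particular $\check\varphi$ is differentiable.

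At $x=x^i$, the maximand is concave in $\pi$. Its derivative at $\delta_i$ in the direction $\delta_k-\delta_i$ is
$$\langle u^k-u^i,x^i-u^i/\lambda\rangle-(c^k-c^i),$$
which is minus the left side of (6). Hence $\delta_i$ is a maximizer. This gives $\check\varphi(x^i)=\varphi^i$ and $\nabla\check\varphi(x^i)=u^i$.

Let $\varphi\in\mathcal F_{0,\lambda}$ be any interpolant, with conjugate $\varphi^*$. Then $\varphi^*-\frac1{2\lambda}\|\cdot\|^2$ is convex and equals $c^i$ at $u^i$. Therefore $\varphi^*(u(\pi))\le c(\pi)+\|u(\pi)\|^2/(2\lambda)$. Fenchel's inequality now gives $\varphi\ge\check\varphi$. ∎

Returning to two families, put
$$b_\ell=\frac1{\lambda_\ell}-\frac1a,\qquad B(u,v)=\frac{b_1}2\|u\|^2+\frac{b_2}2\|v\|^2-\frac1a\langle u,v\rangle .$$
For probability vectors $\pi$ and $\sigma$ on the two families, define
$$Q(\pi,\sigma)=c_1(\pi)+c_2(\sigma)+B\big(u_1(\pi),u_2(\sigma)\big).\tag{8}$$

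**Theorem 3.** *For a consistent data set, the largest value of $\inf(f_1-f_2)$ over all interpolating pairs is $\min Q$. In particular, a data set is realizable if and only if both families satisfy (6) and $Q\ge0$.*

*Proof.* By (5) and Lemma 1, the pair $(\check\varphi_1,\check\varphi_2)$ gives the pointwise largest $f$. For this pair,
$$\inf_xf(x)=\min_{\pi,\sigma}\inf_x\Big\{\frac a2\|x\|^2-\langle u_1(\pi)+u_2(\sigma),x\rangle+\frac{\|u_1(\pi)\|^2}{2\lambda_1}+\frac{\|u_2(\sigma)\|^2}{2\lambda_2}+c_1(\pi)+c_2(\sigma)\Big\}.$$
The inner infimum is attained at $x=(u_1(\pi)+u_2(\sigma))/a$ and equals $Q(\pi,\sigma)$. ∎

For fixed $\pi$ and $\sigma$, the number $Q(\pi,\sigma)$ is linear in the Gram matrix and the values. Thus realizability does not depend on the ambient dimension, and $\mathcal K_m$ is a closed convex cone.

At $(\pi,\sigma)=(\delta_i,\delta_j)$, the expression in braces is the upper quadratic model of $f_1$ at $x^i$ minus the lower quadratic model of $f_2$ at $x^j$. Its minimum is (4), so
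$$Q(\delta_i,\delta_j)=q_{ij}.$$
The constraints (2) therefore test $Q$ only at the diagonal vertices.

The convexity properties of $Q$ are determined by the signs of
$$b_1=\frac{\mu_1-\mu_2}{a\lambda_1},\qquad b_2=\frac{L_1-L_2}{a\lambda_2},\qquad b_1b_2-\frac1{a^2}=\frac{\mu_1-L_2}{a\lambda_1\lambda_2}.\tag{9}$$
Interlacing means precisely that $B$ is strictly convex in each argument but not jointly convex.

## 3 Exact semidefinite conditions without interlacing

**Lemma 2.** *Let $P$ be a positive semidefinite quadratic form, let $w^k$ be finitely many vectors, and let $r_k\in\mathbb R$. The function*
$$R(\nu)=\sum_k\nu_kr_k+P(w(\nu))$$
*is nonnegative on the simplex if and only if there is a vector $z$ with $R(\delta_k)\ge P(w^k-z)$ for all $k$.*

*Proof.* Sufficiency follows from the identity
$$R(\nu)=\sum_k\nu_k\big[R(\delta_k)-P(w^k-z)\big]+P(w(\nu)-z).$$
For necessity, let $\nu$ minimize $R$ on the simplex and take $z=w(\nu)$. Then
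$$R(\delta_k)=R(\nu)+\langle\nabla R(\nu),\delta_k-\nu\rangle+P(w^k-z),$$
and the first two terms on the right are nonnegative. ∎

**Theorem 4.** *In each of the following cases, a consistent data set is realizable if and only if there are auxiliary vectors for which the stated inequality holds for all $i,j$.*

| case | parameters | auxiliary vectors | inequality |
|---|---|---|---|
| (a) | $\mu_1\le\mu_2,\ L_1\le L_2$ | none | $q_{ij}\ge0$ |
| (b) | $\mu_1>\mu_2,\ L_1\le L_2$ | $z^1,\dots,z^m$ | $q_{ij}\ge\frac{b_1}2\lVert u_1^i-z^j\rVert^2$ |
| (c) | $\mu_1\le\mu_2,\ L_1>L_2$ | $z^1,\dots,z^m$ | $q_{ij}\ge\frac{b_2}2\lVert u_2^j-z^i\rVert^2$ |
| (d) | $\mu_1\ge L_2$ | $z,z'$ | $q_{ij}\ge B(u_1^i-z,\,u_2^j-z')$ |

*These cases cover all parameters for which (3) fails.*

*Proof.* We use Theorem 3 and the signs in (9).

In case (a), $Q$ is concave in each argument separately. Its minimum is therefore attained at a pair of vertices.

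In case (b), $Q$ is concave in $\sigma$. So $Q\ge0$ if and only if $Q(\cdot,\delta_j)\ge0$ for every $j$. Apply Lemma 2 to each of these functions, with $P=\frac{b_1}2\|\cdot\|^2$ and $w^i=u_1^i$. Case (c) is symmetric.

In case (d), $B$ is positive semidefinite. Apply Lemma 2 with $P=B$, indices $k=(i,j)$, vectors $w^k=(u_1^i,u_2^j)$ and numbers $r_k=c_1^i+c_2^j$. Then $R(\nu)$ is the value of $Q$ at the two marginals of $\nu$.

If none of (a)–(c) applies, then $\mu_1>\mu_2$ and $L_1>L_2$. In that case either (d) or (3) holds. ∎

*Proof of Theorem 1, parts 1 and 2.* The inequalities (6) and those of Theorem 4 are linear in the values and in the Gram matrix of the data and auxiliary vectors. There are at most $4m+1$ such vectors. This gives the stated description of $\mathcal K_m$.

The proof of Theorem 4 also reduces the computation of $\min Q$ to evaluating the $q_{ij}$ or solving at most $m$ convex quadratic programs. These can be solved exactly in polynomial time [10]. This proves part 1.

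The first assertion of part 2 is case (a). For the second, suppose $b_1>0$; the case $b_2>0$ is symmetric. Sample the functions
$$\varphi_1=\frac{\lambda_1}2\|\cdot\|^2+\frac{b_1\lambda_1^2}{2(m-1)},\qquad\varphi_2=0$$
at the $m$ standard unit vectors of $\mathbb R^m$. The data are consistent, and
$$Q(\pi,\sigma)=\frac{b_1\lambda_1^2}2\Big(\|\pi\|^2-\frac1{m-1}\Big).$$
This is negative for the uniform distribution. It is nonnegative whenever $\pi$ has at most $m-1$ nonzero entries. ∎

The failure in Example 1 occurs for all parameters.

**Proposition 1.** *For every choice of the parameters, there is a consistent two-point data set on $\mathbb R$ that satisfies (2) and is not realizable.*

*Proof.* Let $0<\varepsilon<\min\{\lambda_1,\lambda_2,a\}$ and $t=\frac\varepsilon2+\frac{\varepsilon^2}{2a}$. At $x^1=-1$ and $x^2=1$, prescribe
$$(\varphi_1^1,u_1^1)=(-t,0),\qquad(\varphi_1^2,u_1^2)=(\tfrac32\varepsilon-t,\varepsilon),$$
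$$(\varphi_2^1,u_2^1)=(\tfrac32\varepsilon,-\varepsilon),\qquad(\varphi_2^2,u_2^2)=(0,0).$$
The inequalities (6) require $\frac32\varepsilon$ and $\frac12\varepsilon$ to be at least $\varepsilon^2/(2\lambda_\ell)$, which is true. From (8) we get $q_{11}=q_{22}=0$ and $q_{21}=t-\varepsilon<0$. ∎

## 4 Interlacing curvatures and copositivity

A symmetric matrix $M$ is *copositive* if $\omega^\top M\omega\ge0$ for all $\omega\ge0$. We use three published results.

- The cone of copositive matrices of order at least five is not a spectrahedral shadow (Bodirsky, Kummer and Thom [4, Corollary 3.18]).
- Deciding whether an integer symmetric matrix is copositive is coNP-complete (Murty and Kabadi [11]).
- A rational quadratic function attains its minimum over a nonempty rational polytope at a rational point of polynomial size (Vavasis [18]).

We also use the elementary fact that spectrahedral shadows are closed under finite products, finite intersections, linear images and linear preimages.

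Assume (3) throughout this section. By (9), the numbers
$$\rho=\frac1{a^2b_1b_2}-1,\qquad\tau=\frac{\lambda_1}{ab_2\lambda_2}$$
are positive.

**Lemma 3.** *Let $p^1,\dots,p^m$ and $s^1,\dots,s^m$ be two families of vectors, with Gram matrices $P$ and $S$. Sample the functions*
$$\varphi_1(p,s)=\frac{\lambda_1}2\big(\|p\|^2+\|s\|^2\big),\qquad\varphi_2(p,s)=\frac{\lambda_2}2\|p\|^2$$
*at the origin and at the points $(p^i,s^i)$. The resulting $(m+1)$-point data set is realizable if and only if $S-\rho P$ is copositive.*

*Proof.* The data are consistent, and all the numbers (7) vanish. Completing the square in (8) gives
$$Q(\pi,\sigma)=\frac{b_1\lambda_1^2}2\Big(\|s(\pi)\|^2-\rho\|p(\pi)\|^2\Big)+\frac{b_2\lambda_2^2}2\,\|p(\sigma)-\tau p(\pi)\|^2.\tag{10}$$
So copositivity implies $Q\ge0$.

Conversely, suppose $Q\ge0$ and let $\omega\ge0$. By scaling, we may assume $(1+\tau)\sum_i\omega_i\le1$. Put $\pi_i=\omega_i$ and $\sigma_i=\tau\omega_i$, and place the remaining masses at the origin. The last term of (10) then vanishes, so $\omega^\top(S-\rho P)\omega\ge0$. Theorem 3 completes the proof. ∎

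*Proof of Theorem 1, part 3.*

**Part 1: no semidefinite description.** Take $m=5$ in Lemma 3. The Gram matrix and values of the data set are a linear function $\Lambda(P,S)$ of the two Gram matrices. If $\mathcal K_6$ were a spectrahedral shadow, then so would be
$$\{S-\rho P:\ P\succeq0,\ S\succeq0,\ \Lambda(P,S)\in\mathcal K_6\}.$$
Every symmetric matrix has the form $S-\rho P$ with $P,S\succeq0$. By Lemma 3, this set is therefore the copositive cone of order five, which contradicts [4]. For $m>6$, deleting points maps $\mathcal K_m$ linearly onto $\mathcal K_6$.

**Part 2: complexity.** Non-realizability is certified by a violated inequality (6), or by a minimizer of $Q$ with negative value. By [18], such a minimizer can be chosen of polynomial size. Hence realizability is in coNP.

For hardness, write $\rho=k/k'$ with positive integers $k,k'$, and let $M$ be an integer symmetric matrix. Let $s^i$ consist of $k$ stacked copies of the $i$th column of $M+I$. Let $p^i$ consist of $k'$ stacked copies of the $i$th column of $M-I$. Then
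$$S-\rho P=k(M+I)^2-k(M-I)^2=4kM.$$
Lemma 3 thus gives a polynomial reduction from copositivity. ∎

**Remark.** The exact condition can still be approximated by linear constraints, using the grid technique for optimization over a simplex [5, 12]. Let $Q_k$ be the minimum of $Q$ over probability vectors with entries in $\frac1k\mathbb Z$, and let $D_\ell$ be the diameter of $\{u_\ell^i\}_i$. Then
$$0\le Q_k-\min Q\le\frac{b_1D_1^2+b_2D_2^2}{4k}.$$
Indeed, replace a minimizing $\pi$ and $\sigma$ by independent empirical distributions of $k$ draws each. The expected value of $Q$ exceeds $\min Q$ by $(b_1V_1+b_2V_2)/(2k)$, where $V_\ell\le D_\ell^2/2$ is the variance of one draw of $u_\ell^i$.

## 5 Interpolation along runs of boosted DCA

In the variables of Section 2, iteration (1) reads
$$L_1y^k-\nabla\varphi_1(y^k)=\mu_2x^k+\nabla\varphi_2(x^k),\qquad x^{k+1}=(1+\alpha)y^k-\alpha x^k.\tag{11}$$
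We will add at most two coordinates to a given admissible pair, so that the algorithm visits prescribed points.

Let $(\varphi_1,\varphi_2)$ be a pair on a Euclidean space $E$, and let $(\psi_1,\psi_2)$ be a pair on $E\times W$. We say that a point $(e,w)$ *copies $\varphi_\ell$ at $e$* if
$$\psi_\ell(e,w)=\varphi_\ell(e),\qquad\nabla\psi_\ell(e,w)=(\nabla\varphi_\ell(e),0).$$
The next lemma shows that a large extra coordinate creates enough slack to choose some gradients freely.

**Lemma 4.** *Let $(\varphi_1,\varphi_2)$ be admissible on $E$. Fix $\ell\in\{1,2\}$, $\theta>0$ and $0<\eta<\min\{\lambda_\ell,a\}$, and put $h(w)=\frac\eta2(w-\theta)_+^2$. Let $A_1,A_2\subset E\times\mathbb R$ be finite and nonempty. Call $(e,w)\in A_\ell$ free if $w>\theta$. Suppose that the free points have distinct last coordinates, and assign a vector $v\in E$ to each of them.*

*Then, for all large $t$, there is an admissible pair $(\psi_1,\psi_2)$ on $E\times\mathbb R$ such that:*

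- *$\nabla\psi_\ell(e,tw)=(v,th'(w))$ for every free point $(e,w)$;*
- *$(e,tw)$ copies $\varphi_\ell$ for every other point $(e,w)\in A_\ell$;*
- *$(e,tw)$ copies $\varphi_{3-\ell}$ for every $(e,w)\in A_{3-\ell}$.*

*Proof.* Condition (5) is symmetric in the two indices, so we may take $\ell=2$. Add the origin to $A_2$, so that some point is not free. List the points of $A_2$ as $(e^k,w^k)$, and put $\zeta_k=h'(w^k)$. For points that are not free, set $v^k=\nabla\varphi_2(e^k)$.

At $(e^k,tw^k)$, prescribe for $\psi_2$ the value $\varphi_2(e^k)+t^2h(w^k)$ and the gradient $(v^k,t\zeta_k)$. For $\psi_1$, take the required samples from the function $(e,w)\mapsto\varphi_1(e)$. We verify the conditions of Theorem 3.

The samples of $\psi_1$ satisfy (6). So do any two samples of $\psi_2$ at points that are not free. For every other pair $i\ne k$ we have $\zeta_i\ne\zeta_k$. Since $h\in\mathcal F_{0,\eta}$, the left side of (6) is then at least a constant independent of $t$ plus
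$$\frac{t^2}2\Big(\frac1\eta-\frac1{\lambda_2}\Big)(\zeta_i-\zeta_k)^2 .$$
It is therefore positive for large $t$.

Next, $Q=Q_0(\pi,\sigma)+t^2H(\sigma)$, where $Q_0$ is a polynomial independent of $t$. With $\bar\zeta=\sum_k\sigma_k\zeta_k$, we have
$$H(\sigma)=\theta\bar\zeta+\frac12\Big(\frac1\eta-\frac1{\lambda_2}\Big)\sum_k\sigma_k\zeta_k^2+\frac{b_2}2\bar\zeta^2\ \ge\ \theta\bar\zeta+\frac12\Big(\frac1\eta-\frac1a\Big)\bar\zeta^2\ \ge\ \theta\bar\zeta .$$

Let $\varepsilon$ be the mass that $\sigma$ puts on free points. Since $\zeta_k>0$ at those points, $H(\sigma)\ge C_1\varepsilon$ for some constant $C_1>0$.

If $\varepsilon=0$, then $Q_0\ge0$, by Theorem 3 applied to samples of the admissible pair $(\varphi_1,\varphi_2)$. In general, move the mass $\varepsilon$ to a point that is not free. Since $Q_0$ is Lipschitz on the product of simplices, this gives $Q_0\ge-C_2\varepsilon$ for some constant $C_2$. Hence $Q\ge0$ as soon as $t^2\ge C_2/C_1$. ∎

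**Proposition 2.** *Let $\mu_1>0$, $\mu_2\ge0$, $\alpha\ge0$ and $(\alpha,\mu_2)\ne(0,0)$. For every $m$ there are indices $k_\ell(i)\in\{1,\dots,2m\}$, for $\ell=1,2$ and $i=1,\dots,m$, with the following property.*

*For every admissible pair $(\varphi_1,\varphi_2)$ on $E$ and all $\xi^1,\dots,\xi^m\in E$, there are an admissible pair on $E\times W$, with $\dim W\le2$, and a run of $2m-1$ iterations on that pair, such that $x^{k_\ell(i)}$ copies $\varphi_\ell$ at $\xi^i$.*

*Proof.* Each application of Lemma 4 below uses iterates of the form
$$x^k=(e^k,tw^k),\qquad y^k=(\hat e^k,t\hat w^k),\qquad\text{where }\hat e^k=\frac{e^{k+1}+\alpha e^k}{1+\alpha}.$$
The numbers $w^k,\hat w^k$ will solve (11) for the univariate pair $(0,h)$ if $\ell=2$, and for $(h,0)$ if $\ell=1$. This takes care of the last coordinate of (11).

It remains to satisfy the $E$-component of the first equation of (11). Whenever this equation involves the gradient at a free point, we choose the corresponding vector $v$ so that it holds.

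Put
$$r=\frac{(1+\alpha)\mu_2}{L_1}-\alpha,\qquad r_\eta=r+\frac{(1+\alpha)\eta}{L_1}.$$
Since $0<\eta<a$, we have $r<r_\eta<1$. For the pair $(0,h)$, the recursion is
$$w^{k+1}=T(w^k),\qquad T(w)=rw+(r_\eta-r)(w-\theta)_+ .$$

**Case 1: $r<0$.** We use $\ell=2$. Choose $\eta$ with $r_\eta<0$ and $rr_\eta\ne1$, and start at $w^1=1$. For $\theta=0$, the odd terms of $w^1,\dots,w^{2m}$ are positive and distinct, and the even terms are negative. By continuity, for small $\theta>0$ the odd terms are distinct and exceed $\theta$, while the even terms remain negative.

Set $e^1=0$ and $e^{2i}=\xi^i$. Let $e^{2i+1}$ be the result of one iteration from $\xi^i$ for the original pair, which exists because $\mu_1>0$. Let $A_2$ consist of the points $(e^k,w^k)$, and let $A_1$ consist of these points and the points $(\hat e^k,\hat w^k)$.

The odd iterations satisfy (11) by the choice of $v$. The even iterations satisfy it by the definition of $e^{2i+1}$. The point $x^{2i}$ copies both functions at $\xi^i$, so we take $k_1(i)=k_2(i)=2i$.

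**Case 2: $r\ge0$.** Here $\mu_2>0$, because $(\alpha,\mu_2)\neq(0,0)$. We apply the lemma twice.

First take $\ell=1$, and run (11) for $(h,0)$ from $w^1=1$. For $\theta=0$ this gives
$$\hat w^k=\frac{\mu_2}{L_1-\eta}w^k,\qquad w^{k+1}=\Big(\frac{(1+\alpha)\mu_2}{L_1-\eta}-\alpha\Big)w^k .$$
The factor in parentheses lies in $(0,1)$. So, for small $\theta>0$, the numbers $\hat w^1,\dots,\hat w^{m-1}$ are distinct and exceed $\theta$.

Set $e^k=\xi^k$ for $k\le m$. Let $A_2$ consist of the points $(e^k,w^k)$. Let $A_1$ consist of the free points $(\hat e^k,\hat w^k)$ and the points $(\xi^i,0)$. We obtain an admissible pair $(\psi_1,\psi_2)$ on $E'=E\times\mathbb R$ and a run $X^1,\dots,X^m$. The point $X^i$ copies $\varphi_2$ at $\xi^i$, and the point $(\xi^i,0)$ copies $\varphi_1$ at $\xi^i$.

Now apply the lemma to $(\psi_1,\psi_2)$ on $E'$, with $\ell=2$ and any permitted $\eta$ and $\theta$. On $[\theta,\infty)$, the map $T$ is continuous, strictly increasing and unbounded, and satisfies $T(w)<w$. Starting from $w^{m+1}=\theta$ and solving backwards therefore gives $w^1>\dots>w^m>\theta$. The later terms $w^{m+1+j}=r^j\theta$ do not exceed $\theta$. Take
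$$(e^1,\dots,e^{2m})=\big((\xi^1,0),\dots,(\xi^m,0),X^1,\dots,X^m\big),$$
and choose $A_1,A_2$ as in Case 1.

The first $m$ iterations satisfy (11) by the choice of $v$. The others inherit it from the run $X^1,\dots,X^m$. Finally, $x^i$ copies $\varphi_1$ at $\xi^i$, and $x^{m+i}$ copies $\varphi_2$ at $\xi^i$. So we take $k_1(i)=i$ and $k_2(i)=m+i$. ∎

*Proof of Theorem 2.* The equations (1) are linear constraints on the Gram matrix. Thus $\mathcal T_N$ is a linear section of $\mathcal K_{2N+1}$, and the first assertion follows from Theorem 1.

Now assume (3) and $(\alpha,\mu_2)\ne(0,0)$. Then $\mu_1>0$, so every run can be continued. Hence $\mathcal T_N$ projects onto $\mathcal T_{11}$ for $N\ge11$. Suppose that $\mathcal T_{11}$ is a spectrahedral shadow.

Given a six-point data set and vectors $w_\ell^i$ in another space, form the *padded* samples
$$\big((x^i,w_\ell^i),\ (u_\ell^i,0),\ \varphi_\ell^i\big),\qquad i=1,\dots,6,\quad\ell=1,2 .$$
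Their Gram matrix and values depend linearly on those of the data set and on the Gram matrix of the $w_\ell^i$.

Let $\mathcal K'$ consist of the Gram matrices and values of those six-point data sets for which some padding agrees with the samples at the positions $k_\ell(i)$ of an element of $\mathcal T_{11}$. Here agreement means equality of Gram matrices and values. This definition uses only linear equations, positive semidefiniteness and membership in $\mathcal T_{11}$. So $\mathcal K'$ is a spectrahedral shadow.

Proposition 2 gives $\mathcal K_6\subseteq\mathcal K'$. Conversely, padding changes none of (6), (7) and (8), so Theorem 3 gives $\mathcal K'\subseteq\mathcal K_6$. Thus $\mathcal K_6$ is a spectrahedral shadow, contradicting Theorem 1. ∎

## 6 Consequences for composite problems and finite sums

The definitions of realizability and of $\mathcal K_m$ carry over to other sums of functions, with subgradients in place of gradients for nonsmooth terms.

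**Corollary 1.** *Fix $L>0$. For each of the following classes, $\mathcal K_m$ is not a spectrahedral shadow when $m\ge6$:*

1. *pairs $(F,G)$ with $F\in\mathcal F_{-L,L}$, $G$ closed, proper and convex, and $F+G\ge0$;*
2. *triples $F_1,F_2,F_3\in\mathcal F_{-L,L}$ with $F_1+F_2+F_3\ge0$.*

*Proof.* For the first class, use the points of Lemma 3. Sample $F(p,s)=\frac L2(\|s\|^2-\|p\|^2)$, and give $G$ the value $0$ and the subgradient $0$ at each point. If $S-P$ is copositive, the data are realized by this $F$ and the indicator function of the convex hull of the points.

Conversely, let $(F,G)$ be any realization, and let $x=(p(\pi),s(\pi))$. Convexity gives $G(x)\le0$. Lemma 1, applied to $\frac L2\|\cdot\|^2-F\in\mathcal F_{0,2L}$, gives $\frac L2\|x\|^2-F(x)\ge L\|p(\pi)\|^2$. Hence
$$0\le F(x)+G(x)\le\tfrac L2\big(\|s(\pi)\|^2-\|p(\pi)\|^2\big),$$
so $S-P$ is copositive. The argument of Section 4 now applies with $\rho=1$.

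For the second class, restrict to the linear section on which the data of $F_3$ are samples of $\frac L2\|\cdot\|^2$. Every interpolant of these samples lies below that quadratic, so we may take $F_3=\frac L2\|\cdot\|^2$. Put $f_1=F_1+F_3$ and $f_2=-F_2$. The section is then linearly isomorphic to $\mathcal K_m$ for
$$(\mu_2,\mu_1,L_2,L_1)=(-L,0,L,2L),$$
and these curvatures interlace. ∎

By contrast, a sum of two functions in $\mathcal F_{-L,L}$ falls under case (a) of Theorem 4.

For the first class in Corollary 1, the loss in the relaxation also affects worst-case values.

**Example 2.** The proximal gradient method with step length $\gamma$ is DCA for
$$f_1=G+\tfrac1{2\gamma}\|\cdot\|^2,\qquad f_2=\tfrac1{2\gamma}\|\cdot\|^2-F;$$
see [14]. Let $1<\gamma L<2$, so that $\mu_2<0$, and assume $f(x^1)\le\Delta$. We consider the criterion $\min_{k\le N+1}\|g_1^k-g_2^k\|^2$, where $g_1^{k+1}=g_2^k$.

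*The true worst case is at most $18L\Delta$.* Put $d=x^2-x^1$. Since $-d/\gamma-\nabla F(x^1)\in\partial G(x^2)$, convexity of $G$ and smoothness of $F$ give
$$0\le f(x^1+td)\le\Delta-\frac t\gamma\|d\|^2+\frac{Lt^2}2\|d\|^2\qquad(0\le t\le1).$$
Taking $t=1/(\gamma L)$ yields $\|d\|^2\le2L\gamma^2\Delta$. Therefore
$$\|g_1^2-g_2^2\|^2\le(1/\gamma+L)^2\|d\|^2\le2(1+\gamma L)^2L\Delta\le18L\Delta .$$

*The relaxed worst case has no bound that is uniform in $\gamma$.* Since $L_1=\infty$, the constraints (2) only require $f(x^k)\ge0$. Take $G=0$ and $F(x)=\frac L2x^2-C$, and choose $C$ and $x^1$ so that $f(x^{N+1})=0$ and $f(x^1)=\Delta$. The criterion then equals
$$2L\Delta\,\frac{(\gamma L-1)^{2N}}{1-(\gamma L-1)^{2N}} .$$
For every fixed $N$, this tends to infinity as $\gamma L\uparrow2$.

## 7 Conclusion and discussion

We have determined the exact interpolation conditions for smooth DC pairs with a lower bound. For every $\alpha>0$, we have also determined the curvatures for which the runs of boosted DCA admit an exact semidefinite description at all horizons. The upper bounds of [1, 2] remain valid, since they come from a relaxation. The three parameter sets in Figures 1–3 of [1] fall under cases (b), (a) and (b) of Theorem 4. Their exact dimension-free worst cases can therefore be computed by SDP.

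Rubbens and Hendrickx [15] study when pairwise constraints are interpolation constraints. Rubbens, Hendrickx and Taylor [16] give a procedure for strengthening inexact descriptions of function classes. Theorem 1 sets limits on both approaches for DC pairs. Outside case (a), conditions on a bounded number of points cannot be exact. Under interlacing, no strengthening can end in an exact SDP.

Three questions remain open.

1. Theorem 2 leaves out one case, namely plain DCA with $\mu_2=0$ and interlacing curvatures. Theorem 1 applies there, but the construction in Proposition 2 does not.
2. The negative parts of Theorems 1 and 2 concern feasible sets. They do not prevent an inexact SDP from having the correct optimal value for a particular criterion. Example 2 shows a gap in value when $\mu_2<0$. We do not know whether there is one for the gradient criterion of [1] when $\mu_1,\mu_2\ge0$ and $0\le\alpha\le1$.
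3. Under interlacing, what is the smallest $m$ for which $\mathcal K_m$ is not a spectrahedral shadow? We have shown that it is at most six.
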